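# Optimal Scale-invariant Bounds on Match Weights in Decomposable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight of a match measures how much agreement on a set of attributes raises the chance that a stored case predicts correctly. Faltings proved that average weights are superadditive for independent and conditionally independent attributes.

We determine all scale-invariant laws of these weights when the attributes obey a decomposable probabilistic network and may take any finite number of values. Up to scaling and limits, weights are exactly the squared lengths of the projections of one vector, where the projections multiply according to separation in the network. From the weights of mutually linked sets of attributes, a semidefinite program of polynomial size then gives the best scale-invariant lower bound for any match. Superadditivity can miss this bound by an arbitrarily large factor. We also determine for which decomposable networks finitely many linear inequalities suffice.

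## 1 Introduction

A case-based system guesses a hidden *result* $X_0$ by copying it from a stored case which agrees with the current problem on some of the *attributes* $X_1,\dots,X_n$. We ask what can be guaranteed about such a guess. Let $V=\{1,\dots,n\}$, and write $X_S$ for the attributes in $S\subseteq V$. The *average weight* of matching $S$ is the gain in the probability of a correct prediction:

$$W(S)=\sum_y E\big[pr(X_0=y\mid X_S)^2\big]-\sum_y pr(X_0=y)^2 .$$

A case base supports estimates of $W(S)$ only for small $S$, so the other weights must be bounded. Faltings ([8], Theorems 3–5) showed that weights are non-negative and that

$$W(S)+W(T)\le W(S\cup T)+W(S\cap T) \tag{1}$$

whenever $X_S$ and $X_T$ are independent given $X_{S\cap T}$. We show that independence implies much more than this.

**An example** Let $Z=\pm1$ say whether an industry had a good year, both values being equally likely. Let $X_1,X_2=\pm1$ say whether the sales and the margin of a company rose. Given $Z$, they are independent, and each equals $Z$ with probability $3/4$. The company beats its competitors with probability $\frac12+\frac16(X_1+X_2-Z)$. The weights are:

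| match | $Z$ | $X_i$ | $X_i,Z$ | $X_1,X_2$ |
|---|---|---|---|---|
| weight | $0$ | $1/32$ | $1/24$ | $1/20$ |

Suppose we know the first three entries and want the last. Inequality (1), together with the fact that weights increase with the matched set, gives only $1/32$. The algorithm of [8] removes $Z$ and links its children, so it has to estimate the unknown weight directly. Theorem 3 below gives the bound $1/20$, which is the true value.

**Results** An inequality $F(W)\ge0$ is *scale-invariant* if $F$ is continuous and $F(\kappa W)=\kappa F(W)$ for all $\kappa>0$. Inequality (1) is an example. Our results concern decomposable networks, defined below, with no limit on the finite number of values of an attribute.

- The main result, Theorem 4, characterizes the valid scale-invariant inequalities among the weights of all $2^n$ matches.
- Theorem 3 extends superadditivity to attributes with an unmatched common cause.
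- Theorem 7 shows that finitely many linear inequalities imply all the scale-invariant ones only if the network consists of one fully linked group and isolated nodes.
- Theorem 8 gives the best scale-invariant lower bound on any weight from the weights of fully linked sets.

**Notation** A *network* is a directed acyclic graph on $V$, numbered so that the parents $pa(v)$ precede $v$. A distribution *obeys* it if each $X_v$ is independent of the earlier attributes given $X_{pa(v)}$. The result may depend on the attributes in any way. All variables take finitely many values unless we say otherwise.

Two nodes are *linked* if an arc joins them. Paths and components refer to links and ignore direction. A set is *complete* if its nodes are pairwise linked. The network is *decomposable* if every $pa(v)$ is complete. This covers chains, rooted trees, and the hypothesis of (1) for arbitrary $S$ and $T$. **All networks in Sections 2–4 are decomposable.**

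Two sets are *apart* if they are disjoint and no link joins them. A pair $S,T$ is *split* if $V\setminus(S\cap T)$ is the union of two sets $A\supseteq S\setminus T$ and $A'\supseteq T\setminus S$ which are apart. Equivalently, every path from $S\setminus T$ to $T\setminus S$ meets $S\cap T$. Nested pairs are always split.

We use three standard facts about decomposable networks.

- **(F1)** If a distribution obeys the network and $S,T$ are split, then $X_S$ and $X_T$ are independent given $X_{S\cap T}$ ([13], Chapter 3).
- **(F2)** An inclusion-minimal set separating two unlinked nodes is complete. This holds in every chordal graph ([7]). Our graph is chordal because the two neighbours of the highest node on a cycle are its parents.
- **(F3)** The sets $\{1,\dots,v-1\}$ and $pa(v)\cup\{v\}$ are split. Otherwise, take a shortest path from $v$ to an earlier node avoiding $pa(v)$. Its first step goes to a child of $v$, so its highest node is interior. The two neighbours of that node are linked, which gives a shorter path.

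## 2 Weights as projections

Inequality (1) follows from an identity between operators. We keep the identity itself.

**Definition 1.** A *projection model* of a network consists of a finite-dimensional Euclidean space $H$, a vector $\psi\in H$, and orthogonal projections $P_S$ for $S\subseteq V$, such that $P_\emptyset=0$, $P_V=I$ and

$$P_SP_T=P_{S\cap T}\qquad\text{whenever } S,T \text{ are split.} \tag{2}$$

Its *profile* is the function $w(S)=|P_S\psi|^2$. We write $H_S$ for the range of $P_S$.

By rescaling $\psi$ and taking direct sums, we see that non-negative combinations of profiles are profiles. The next statement is the usual geometry of conditional expectation.

**Theorem 2.** *The weight function of any distribution obeying the network is a profile.*

Proof: Let the result take $k$ values. Let $H$ be the space of mean-zero functions of $X_V$ with values in $\mathbb R^k$, with inner product $E[f\cdot g]$. Put $P_S=E[\,\cdot\mid X_S]$ and
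$$\psi=\big(pr(X_0=y\mid X_V)-pr(X_0=y)\big)_y .$$
Then $|P_S\psi|^2=W(S)$, and (F1) gives (2). QED

For nested sets, (2) says that $H_S$ increases with $S$, so profiles are monotone. For a split pair,
$$P_{S\cup T}-P_S-P_T+P_{S\cap T}=P_{S\cup T}(I-P_S)(I-P_T)$$
is a product of commuting projections. Hence every profile satisfies (1).

**Attributes with a common cause** We can now treat the example, with any number of attributes.

**Theorem 3.** *Let the network consist of a node $c$ and its children $1,\dots,m$, with no other links. For a profile $w$, and in particular for a weight function, put $z=w(\{c\})$, $a_i=w(\{i\})$ and $p_i=w(\{i,c\})$. Assume $a_i>0$, and define*

$$\rho_i=\frac{\sqrt{a_iz}+\sqrt{(p_i-a_i)(p_i-z)}}{p_i}\quad\text{if } a_i>z,\qquad \rho_i=1\quad\text{otherwise.}$$

*Then*

$$w(\{1,\dots,m\})\ \ge\ \frac{\big(\sum_i a_i\big)^2}{\sum_i a_i+\sum_{i\ne j}\rho_i\rho_j\sqrt{a_ia_j}} . \tag{3}$$

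*For all $0\le z<a\le p$, some profile with $w(\{c\})=z$, all $a_i=a$ and all $p_i=p$ attains equality.*

Proof: Let $u_i=P_{\{i\}}\psi$. For fixed $i$, define angles in $[0,\pi/2]$ by
$$\cos^2\alpha=a_i/p_i,\qquad \cos^2\beta=z/p_i,\qquad |P_{\{c\}}u_i|=\sqrt{a_i}\cos\theta .$$
Resolving $u_i$ and $P_{\{i,c\}}\psi$ along $H_{\{c\}}$ and its orthogonal complement gives
$$a_i=\langle u_i,P_{\{i,c\}}\psi\rangle\le\sqrt{a_i}\big(\sqrt z\cos\theta+\sqrt{p_i-z}\,\sin\theta\big)=\sqrt{a_ip_i}\,\cos(\theta-\beta).$$
Thus $|\theta-\beta|\le\alpha$. If $a_i>z$, then $\alpha<\beta$, and so $\cos\theta\le\cos(\beta-\alpha)=\rho_i$. In either case $|P_{\{c\}}u_i|\le\rho_i\sqrt{a_i}$.

For $i\neq j$ the sets $\{i,c\}$ and $\{j,c\}$ are split, so
$$\langle u_i,u_j\rangle=\langle P_{\{c\}}u_i,P_{\{c\}}u_j\rangle\le\rho_i\rho_j\sqrt{a_ia_j}.$$
Now (3) follows by applying the Cauchy–Schwarz inequality to $\sum_i a_i=\langle P_{\{1,\dots,m\}}\psi,\sum_i u_i\rangle$.

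For equality, take an orthonormal basis $e_c,e_1,\dots,e_m$, let $\theta=\beta-\alpha>0$, and put
$$\psi=\sqrt z\,e_c+\sqrt{p-z}\sum_i e_i,\qquad x_c=e_c,\qquad x_i=\cos\theta\,e_c+\sin\theta\,e_i .$$
Let $H_S$ be the span of the $x_v$ with $v\in S$. In a split pair which is not nested, both sets contain $c$. Their projections are coordinate projections, so (2) holds.

We have $w(\{c\})=z$, $w(\{i,c\})=p$ and $\langle\psi,x_i\rangle=\sqrt a$. Also $\langle x_i,x_j\rangle=\rho_i\rho_j$ for $i\ne j$. By symmetry $P_{\{1,\dots,m\}}\psi$ is a multiple of $\sum_i x_i$, so equality holds in (3). QED

If $X_c$ is constant, then $z=0$ and $p_i=a_i$. Every $\rho_i$ is then zero, and (3) becomes the superadditivity theorem of [8]. With equal weights, the bound is
$$\frac{ma}{1+(m-1)\rho^2}.$$
In the example $\rho^2=1/4$, which gives $1/20$.

From the same data, monotonicity and (1) give nothing better than $a$. Indeed, they are satisfied by the function which assigns $a$ to each non-empty set of children, and $z+k(p-z)$ to each set consisting of $c$ and $k$ children. For $z=0$ and $p$ close to $a$, the new bound is therefore larger by a factor close to $m$.

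## 3 Realizing projections by attributes

Conditional expectations are very special projections, so one might expect further laws beyond (2). Our main theorem shows that no further scale-invariant law exists.

**Theorem 4.** *Let $w$ be a profile of a decomposable network, with $w(V)>0$. There are finite-valued attributes obeying the network, and a two-valued result, such that*

$$\Big|\sqrt{W(S)}-\sqrt{w(S)}\Big|\le\sqrt{w(V)}\;\exp\Big(-\frac1{8\,w(V)}\Big)\qquad\text{for all } S\subseteq V. \tag{4}$$

*Consequently, the profiles and the positive multiples of weight functions have the same closure $\mathcal K$. A scale-invariant inequality holds for all distributions obeying the network if and only if it holds for all profiles. In particular, $\sum_S c_SW(S)\ge0$ always holds if and only if $\sum_S c_SP_S$ is positive semidefinite in every projection model.*

The error in (4) depends neither on the network nor on the dimension of $H$. For $w(V)=0.02$, the exponential factor is below $0.002$. Some error is unavoidable, because profiles can be scaled up and weights cannot exceed 1.

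The proof needs two lemmas. The first turns the projections into conditional expectations exactly.

**Lemma 5.** *For every projection model, there are attributes with values in compact metric spaces which obey the network, and a random orthogonal map $\Theta$ of $H$, such that*
$$E[\Theta\mid X_S]=\Theta P_S\qquad\text{for all } S\subseteq V .$$

Proof: If $A$ and $A'$ are apart, their complements are split, so
$$P_{V\setminus A}P_{V\setminus A'}=P_{V\setminus(A\cup A')}=P_{V\setminus A'}P_{V\setminus A}. \tag{5}$$

*Reflections.* Let $U$ range over the non-empty connected subsets of $V$, and put $R_U=2P_{V\setminus U}-I$. By (5), $R_U$ and $R_{U'}$ commute when $U$ and $U'$ are apart.

The vectors fixed by all $R_U$ with $U\cap S=\emptyset$ form exactly $H_S$. Indeed, each such $R_U$ fixes $H_{V\setminus U}\supseteq H_S$. Conversely, by (5), $P_S$ is the product of the $P_{V\setminus U}$ over the components $U$ of $V\setminus S$.

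*A group.* Consider the compact group of all tuples $g=(g^B)_{B\subseteq V}$ of orthogonal maps of $H$, multiplied coordinatewise. Define elements $r_U$ by
$$r_U^B=R_U\ \text{ if } U\subseteq B,\qquad r_U^B=I\ \text{ otherwise.}$$
Let $\Gamma_A$ be the closed subgroup generated by the $r_U$ with $U\subseteq A$, and let $\Gamma=\Gamma_V$. We claim that
$$\Gamma_A\cap\Gamma_{A'}=\Gamma_{A\cap A'}\qquad\text{for all }A,A'\subseteq V. \tag{6}$$

Define continuous homomorphisms $\pi_A$ by $(\pi_Ag)^B=g^{A\cap B}$. Then $\pi_Ar_U$ is $r_U$ if $U\subseteq A$, and is the identity otherwise. So $\pi_A$ maps $\Gamma$ into $\Gamma_A$ and fixes $\Gamma_A$ pointwise. Any $g\in\Gamma_A\cap\Gamma_{A'}$ therefore satisfies
$$g=\pi_A\pi_{A'}g=\pi_{A\cap A'}g\in\Gamma_{A\cap A'}.$$
The other inclusion in (6) is immediate.

Now let $A,A'$ be apart. Then $\Gamma_A$ and $\Gamma_{A'}$ commute elementwise, because their generators do. Every connected subset of $A\cup A'$ lies in $A$ or in $A'$. Thus multiplication is a continuous homomorphism $\Gamma_A\times\Gamma_{A'}\to\Gamma_{A\cup A'}$ whose compact image contains all generators. It is therefore onto, and it carries Haar probability measure to Haar probability measure.

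*The attributes.* Draw $g$ from the Haar probability measure of $\Gamma$. Let $X_v$ be the coset $g\,\Gamma_{V\setminus\{v\}}$, and let $\Theta=g^V$. By (6), the natural map
$$\Gamma/\Gamma_{V\setminus S}\longrightarrow\prod_{v\in S}\Gamma/\Gamma_{V\setminus\{v\}}$$
is injective. It is continuous on a compact space, so it is a homeomorphism onto its image. Observing $X_S$ is thus the same as observing $g\,\Gamma_{V\setminus S}$. Conditional expectation given $X_S$ is therefore the Haar average
$$(E_Sf)(g)=\int_{\Gamma_{V\setminus S}}f(gk)\,dk .$$

The Haar average of a compact group of orthogonal maps is the orthogonal projection onto its fixed vectors. By the first step,
$$E[\Theta\mid X_S]=g^V\int_{\Gamma_{V\setminus S}}k^V\,dk=\Theta P_S .$$

*Independence.* Let $S,T$ be split, with $A,A'$ as in the definition. The statement about Haar measures gives $E_{V\setminus A'}E_{V\setminus A}=E_{S\cap T}$. Since $S\subseteq V\setminus A'$ and $T\subseteq V\setminus A$,
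$$E_SE_T=E_SE_{V\setminus A'}E_{V\setminus A}E_T=E_{S\cap T}.$$
So $X_S$ and $X_T$ are independent given $X_{S\cap T}$. By (F3), the attributes obey the network. QED

**Passing to finitely many values** Rounding all attributes at once can destroy conditional independence. We round them one at a time, starting with the last.

**Lemma 6.** *Let attributes with values in compact metric spaces obey the network, and let the result be two-valued. Their weight function is a limit of weight functions of finite-valued attributes obeying the network, with two-valued results.*

Proof: We have
$$\sum_yE\big[pr(X_0=y\mid X_S)^2\big]=\max_q E\big[2q_{X_0}(X_S)-|q(X_S)|^2\big],$$
where $q$ ranges over measurable maps into probability vectors. The integrand on the right lies in $[-1,1]$. Hence weights are continuous in the total variation distance between joint distributions.

For each attribute, fix an increasing sequence of finite partitions generating the Borel sets. Regard the result as node $n+1$, with parents $V$. The joint distribution is specified by the conditional distribution of each node given its parents. For $v=n+1,n,\dots,1$, perform two steps.

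1. If $v\le n$, replace $X_v$ by its cell in a fine partition. Step 2 has already been performed for the children of $v$, so they depend on $X_v$ only through a finite partition. Once the new partition refines these, the network is still obeyed. By martingale convergence, the change in the weights tends to zero as the partition is refined.
2. The conditional distribution of node $v$ is now a probability vector depending on $X_{pa(v)}$. Replace this vector by its conditional expectation given the cells of the parents in fine partitions, defining it arbitrarily on null cells. Keep all other conditional distributions. By martingale convergence, the change in the vector tends to zero in $L^1$. Hence the change in the joint distribution tends to zero in total variation.

There are finitely many steps, and each changes the weights as little as we wish. At the end all attributes are finite-valued. QED

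Proof of Theorem 4: Let $e_1,\dots,e_d$ be an orthonormal basis of $H$. Take $Nd$ independent copies of the construction in Lemma 5, with maps $\Theta_{kj}$ for $k\le N$ and $j\le d$. Let $X_v$ be the tuple of all copies of attribute $v$. These attributes obey the network. Put
$$f=\frac1{\sqrt{2N}}\sum_{k,j}\langle e_j,\Theta_{kj}\psi\rangle .$$
By Lemma 5,
$$E[f\mid X_S]=\frac1{\sqrt{2N}}\sum_{k,j}\langle e_j,\Theta_{kj}P_S\psi\rangle .$$
In particular, $f$ is a function of $X_V$. The terms of the sum are independent, and they have mean zero because $E\,\Theta=\Theta P_\emptyset=0$. Therefore
$$\operatorname{Var}E[f\mid X_S]=\tfrac12E\sum_j\langle e_j,\Theta P_S\psi\rangle^2=\tfrac12w(S).$$

Let $\bar f$ be $f$ clipped to $[-\frac12,\frac12]$. Define a result in $\{0,1\}$ by $pr(X_0=1\mid X_V)=\frac12+\bar f$. Then $W(S)=2\operatorname{Var}E[\bar f\mid X_S]$. Conditioning and centring are contractions of $L^2$, so
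$$\Big(\sqrt{W(S)}-\sqrt{w(S)}\Big)^2\le2E(f-\bar f)^2=2E\big(|f|-\tfrac12\big)_+^2 .$$

As $N\to\infty$, the central limit theorem shows that $f$ tends in distribution to a normal variable of variance $\sigma^2=w(V)/2$. Its fourth moment stays bounded. Let $t=1/(2\sigma)$, and let $\varphi$ be the standard normal density. The right side above then tends to
$$w(V)\cdot2\int_0^\infty x^2\varphi(x+t)\,dx\ <\ w(V)\,e^{-t^2/2}=w(V)\exp\Big(-\frac1{4w(V)}\Big).$$
So (4) holds strictly for large $N$. By Lemma 6, it also holds for suitable finite-valued attributes.

Apply (4) to $\kappa w$ and let $\kappa\to0$. This gives weight functions $W_\kappa$ with $W_\kappa/\kappa\to w$. The zero profile comes from a constant result. Together with Theorem 2, this proves the remaining assertions. QED

**Finite lists of inequalities** One could hope to complete (1) by adding finitely many linear inequalities. This is possible exactly when the cone $\mathcal K$ is polyhedral.

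**Theorem 7.** *The cone $\mathcal K$ of a decomposable network is polyhedral if and only if the nodes which have at least one link form a complete set.*

Proof: Suppose first that $V$ consists of a complete set $K$ and a set $J_0$ of isolated nodes. For $i\in J_0$, the set $V\setminus\{i\}$ is split with every $T$. So $P_{V\setminus\{i\}}$ commutes with $P_T$, and their product is $P_{T\setminus\{i\}}$.

For $J\subseteq J_0$, let $\psi_J$ be the component of $\psi$ in the joint eigenspace on which $P_{V\setminus\{i\}}$ is $0$ for $i\in J$ and $I$ for $i\in J_0\setminus J$. Then
$$w(T)=\sum_{J\subseteq T\cap J_0}h_J(T\cap K),\qquad h_J(C)=|P_{C\cup J_0}\psi_J|^2 .$$
Each $h_J$ is non-negative and monotone, and $h_\emptyset(\emptyset)=0$. Decomposing each $h_J$ into level sets writes $w$ as a non-negative combination of functions
$$\chi(T)=\mathbf 1[\,J\subseteq T\text{ and }T\cap K\in\mathcal F\,],$$
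where $\mathcal F$ is closed under supersets in $K$, $\chi(\emptyset)=0$ and $\chi(V)=1$.

If $S,T$ are split, then $S\cap K$ and $T\cap K$ are nested, so $\chi(S)\chi(T)=\chi(S\cap T)$. Each $\chi$ is therefore the profile of a one-dimensional model. These finitely many profiles generate $\mathcal K$.

For the converse, we first pass to a subnetwork. Let $V'\subseteq V$ and $D=V\setminus V'$. The projections $P_{T\cup D}-P_D$, for $T\subseteq V'$, form a model of the network induced on $V'$, acting on $\ker P_D$. Every model $P'$ of the induced network arises in this way, from $P_T=P'_{T\cap V'}$. So the profiles of the induced network are a linear image of the original profiles. If $\mathcal K$ is polyhedral, then so is the cone of the induced network.

If the linked nodes do not form a complete set, the network contains an induced path on three nodes, or two links which are apart. It suffices to treat these two networks.

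*The path.* Use Theorem 3 with $m=2$, $z=0$, $p_1=p_2=1$ and $a_1=a_2=a\in(0,1)$. By continuity, (3) holds at the points of $\mathcal K$ with these values. The minimum of $w(\{1,2\})$ over those points is therefore $2a/(2-a)$. For a polyhedral cone, this minimum would be piecewise linear in $a$.

*Two links.* Let the links be $\{1,2\}$ and $\{3,4\}$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, identity (2) gives
$$\delta_{ij}:=w(\{i,3,4\})+w(\{1,2,j\})-2w(\{i,j\})=\big|P_{\{i,3,4\}}\psi-P_{\{1,2,j\}}\psi\big|^2 .$$
By the triangle inequality,
$$\sqrt{\delta_{14}}\le\sqrt{\delta_{13}}+\sqrt{\delta_{23}}+\sqrt{\delta_{24}}. \tag{7}$$

Take $H=\mathbb R^2\otimes\mathbb R^2$ and $\psi=(e_1\otimes e_1+e_2\otimes e_2)/(\sqrt2\,\varepsilon)$. Let $Q_{\{v\}}$ project $\mathbb R^2$ onto the line at angle $\varepsilon t_v$, and put $Q_\emptyset=0$ and $Q_{\{1,2\}}=Q_{\{3,4\}}=I$. Define
$$P_T=Q_{T\cap\{1,2\}}\otimes Q_{T\cap\{3,4\}}.$$
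The sets of a split pair are nested within each link, so (2) holds. In this model
$$\delta_{ij}=\frac{\sin^2(\varepsilon(t_i-t_j))}{\varepsilon^2}\longrightarrow(t_i-t_j)^2\qquad(\varepsilon\to0).$$

If $\mathcal K$ were polyhedral, its image under $w\mapsto(\delta_{ij})$ would be polyhedral, and hence closed. Choose $(t_1,t_2,t_3,t_4)=(0,1,1,1+\sqrt x)$. Together with (7), this shows that the maximum of $\delta_{14}$ on the image, given $(\delta_{13},\delta_{23},\delta_{24})=(1,0,x)$, is $(1+\sqrt x)^2$. This is not piecewise linear in $x$, a contradiction. QED

## 4 Using local weights to bound a match

Projection models can have any dimension, so Theorem 4 does not by itself give a way to compute bounds. A small computation suffices when the known weights belong to complete sets, such as a node together with its parents.

**Computing the bound** Let $\mathcal D$ be a family of complete sets, with given weights $b=(b_C)_{C\in\mathcal D}$. Let $S$ be any set of matching attributes.

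1. Put $\mathcal T=\mathcal D\cup\{S,\emptyset\}$. Let $\mathcal U$ be the family of all components of the sets $V\setminus T$ with $T\in\mathcal T$.
2. Introduce a vector $x$ and a vector $y_U$ for each $U\in\mathcal U$. For $T\in\mathcal T$, write
$$u_T=x-\sum_{U\text{ a component of }V\setminus T}y_U .$$
3. Impose the following constraints:
   - (a) $\langle y_U,y_{U'}\rangle=0$ when $U$ and $U'$ are apart;
   - (b) $\langle y_U,u_T\rangle=0$ when $U\cap T=\emptyset$;
   - (c) $|u_\emptyset|^2=0$, and $|u_C|^2=b_C$ for $C\in\mathcal D$.
4. Return the infimum $B(b)$ of $|u_S|^2$, or $\infty$ if the constraints cannot be met.

The constraints and the objective are linear in the Gram matrix of the vectors. This is therefore a semidefinite program, with a matrix of order at most $1+n(|\mathcal D|+2)$.

**Theorem 8.** *For a decomposable network and a family $\mathcal D$ of complete sets,*
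$$B(b)=\inf\{\,w(S): w\text{ is a profile with } w(C)=b_C\text{ for all }C\in\mathcal D\,\}.$$
*Hence $W(S)\ge B(W|_{\mathcal D})$ for every distribution obeying the network. Every scale-invariant bound $W(S)\ge\lambda(W|_{\mathcal D})$ which holds for all such distributions satisfies $\lambda\le B$.*

Proof: The last two assertions follow from the first by Theorems 2 and 4. We prove the first in two parts.

*From a solution to a profile.* Given feasible vectors, let $H$ be the span of the $y_U$. Put $\psi=x$, which lies in $H$ because $u_\emptyset=0$. For every $T\subseteq V$, let $N_T$ be the projection onto the span of the $y_U$ with $U\cap T=\emptyset$, and put $P_T=I-N_T$. These projections increase with $T$, from $P_\emptyset=0$ to $P_V=I$.

Let $T,T'$ be split, with intersection $C$ and with $A,A'$ as in the definition. Every $U$ disjoint from $C$ lies in $A$ or in $A'$. By (a),
$$N_{C\cup A}N_{C\cup A'}=0,\qquad N_C=N_{C\cup A}+N_{C\cup A'} .$$
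Thus $P_{C\cup A}P_{C\cup A'}=P_C$. Multiplying on the left by $P_T$ and on the right by $P_{T'}$ gives (2).

For $T\in\mathcal T$, the vector $x-u_T$ lies in the range of $N_T$, and $u_T$ is orthogonal to that range by (b). So $P_T\psi=u_T$. The profile has the given weights and satisfies $w(S)=|u_S|^2$.

*From a profile to a solution.* Given a projection model with the given weights, define subspaces
$$L_T=\sum_{C\subseteq T,\ C\text{ complete}}H_C,\qquad M_A=L_V\ominus L_{V\setminus A},$$
where $\ominus$ denotes the orthogonal complement within the first space. Note that $L_T\subseteq H_T$, with equality if $T$ is complete. We claim that, for every $T\subseteq V$, there is an orthogonal decomposition
$$M_{V\setminus T}=\bigoplus_{U\text{ a component of }V\setminus T}M_U . \tag{8}$$

We use induction on the number of components. With at most one, there is nothing to prove. Otherwise choose nodes in two different components. By (F2), some complete set $C\subseteq T$ separates them. Write $V\setminus C=A\cup A'$, where $A$ and $A'$ are apart and each contains one of the two nodes.

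For a subset $Y$ of $A$ or of $A'$, put $D_Y=L_{C\cup Y}\ominus H_C$. The spaces $D_A$ and $D_{A'}$ are orthogonal, because $P_{C\cup A}P_{C\cup A'}=P_C$. Every complete set lies in $C\cup A$ or in $C\cup A'$. Hence, for every $T'\supseteq C$,
$$L_{T'}=H_C\oplus D_{T'\cap A}\oplus D_{T'\cap A'},$$
and so
$$M_{V\setminus T'}=(D_A\ominus D_{T'\cap A})\oplus(D_{A'}\ominus D_{T'\cap A'}).$$
Taking $T'=T$, $T\cup A'$ and $T\cup A$ in turn shows that $M_{V\setminus T}=M_{A\setminus T}\oplus M_{A'\setminus T}$. Both $A\setminus T$ and $A'\setminus T$ have fewer components than $V\setminus T$, so (8) follows by induction.

Now let $x$ be the projection of $\psi$ onto $L_V$, and let $y_U$ be its projection onto $M_U$. By (8), $u_T$ is the projection of $\psi$ onto $L_T$.

Constraint (a) follows from (8) with $V\setminus T=U\cup U'$. Constraint (b) holds because $L_T\subseteq L_{V\setminus U}$ when $U\cap T=\emptyset$. Constraint (c) holds because $L_C=H_C$ for complete $C$. Finally, $L_S\subseteq H_S$ gives $|u_S|^2\le w(S)$. QED

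**Matching all attributes** Suppose that $S=V$, that $\mathcal D$ contains every $pa(v)$ and every $pa(v)\cup\{v\}$, and that the program is feasible. Then
$$B(b)=\sum_v\big(b_{pa(v)\cup\{v\}}-b_{pa(v)}\big).$$
The sum is a lower bound by (1) and (F3). It is attained by the solution just constructed, because $L_V$ is the orthogonal sum of the spaces $H_{pa(v)\cup\{v\}}\ominus H_{pa(v)}$. Here orthogonality follows from (F3). The spaces span $L_V$ by induction on $v$, since a complete set with highest node $v$ lies in $pa(v)\cup\{v\}$.

Thus, for a full match in a decomposable network, the sum of conditional weights in [8] is the best scale-invariant bound from these data. For partial matches, $B$ is optimal in the same sense and requires no weights for additional links.

## 5 Discussion

In other fields, $W(S)$ is known as explained variance or as an unnormalized closed Sobol' index. For mutually independent attributes, its linear laws follow from Hoeffding's decomposition ([10]). That decomposition has been extended to dependent inputs under non-degeneracy conditions on their distribution ([3, 11]). Versions of (1) for other measures of information appear in [1, 4]. Beigi and Gohari ([1]) also describe the inequalities $\sum_i\lambda_iW(\{i\})\le W(V)$ for a given joint distribution of the attributes. Here only the network is given, and Theorem 4 covers the weights of all subsets together. For Bayes errors, and with no network imposed, the possible orderings of subsets were determined in [5].

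The closest precedent for our method is the use of cosets of subgroups by Chan and Yeung ([2]) to characterize entropy inequalities. The retractions used to prove (6) are a standard tool for right-angled Coxeter groups ([6]). In dimension one, Lemma 5 resembles the secret-sharing scheme of [12]. The four-dimensional model in Theorem 7 is the familiar one from Bell inequalities ([15]). Theorem 7 itself parallels the theorem of Matúš that there are infinitely many entropy inequalities ([14]). The two theories differ, however. Shannon's inequalities suffice for the entropies of a Markov chain ([16]), whereas no finite linear list suffices for the weights of a chain of three attributes.

Our results have three limits. First, any network can be made decomposable by adding arcs, which keeps our bounds valid, but we do not prove them optimal for the original network. Second, further constraints arise because probabilities lie in $[0,1]$, as studied for independent signals in [9], and others may arise when attributes have few values. We do not characterize these, although (4) shows that the first kind has an exponentially small effect when weights are small. Third, we treat the local weights as known exactly. If confidence intervals are available instead, they can replace the equalities $|u_C|^2=b_C$, and the bound holds whenever all the intervals are correct.
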